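# On Every Set of Item Sizes, HARMONIC Has at Most Three Times the Excess of an Optimal Online Bin Packing Algorithm

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Let $R(S)$ be the best asymptotic approximation ratio for online bin packing when the item sizes come from a set $S$, and let $H(S)$ be the ratio of algorithm HARMONIC on $S$, which is the value of a knapsack problem. We prove that $H(S)-1\le 3(R(S)-1)$ for every $S\subseteq(0,1]$, finite or infinite. The competing algorithms may know $S$, use randomization, and keep any number of bins open. Thus one formula determines the excess $R(S)-1$ within a factor of three for all sets of sizes. As $H(S)$ tends to one, the factor improves to $5/4+o(1)$, uniformly in $S$. The two constants cannot be lowered below $3/2$ and $12/11$, respectively.

**key words:** *bin packing problem, online algorithm, competitive analysis, lower bound, restricted item sizes*

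## 1. Introduction

In online bin packing, items with sizes in $(0,1]$ arrive one at a time. Each must be assigned, immediately and permanently, to a bin of capacity one. Write $ALG(I)$ for the number of bins that an algorithm uses on an input sequence $I$, taking the expectation if the algorithm is randomized. Write $OPT(I)$ for the minimum possible number. For a nonempty set $S\subseteq(0,1]$, the *asymptotic approximation ratio* of $ALG$ on $S$ is

$$R_{ALG}(S)=\lim_{N\to\infty}\sup\left\{\frac{ALG(I)}{OPT(I)}\;\middle|\; I\text{ has sizes in }S,\ OPT(I)\ge N\right\}.$$

We study

$$R(S)=\inf_{ALG}R_{ALG}(S),$$

where the infimum is over all deterministic and randomized online algorithms. We call a ratio minus one its *excess*. It counts the unnecessary bins per necessary bin.

Fujiwara, Wanikawa, and Yamamoto [1] set out to develop tools for constructing optimal algorithms for a given set of sizes. For $S=\{\frac14,\frac24,\frac34\}$, they tuned an algorithm by linear programming and reached the ratio $\frac{16}{13}$. Algorithm HARMONIC [2], which needs no tuning, has ratio $\frac54$ on that set.

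This comparison raises a general question: how much can an algorithm designed for $S$ ever gain over HARMONIC? Since HARMONIC never tries to combine substantially different sizes, one might expect some sets on which a tailored algorithm removes nearly all of its excess. We show that there are no such sets.

### 1.1 Our Contribution

The ratio of HARMONIC on $S$ is

$$H(S)=\sup\left\{\sum_{i=1}^n\frac1{\lfloor 1/s_i\rfloor}\;\middle|\; n\ge1,\ s_1,\dots,s_n\in S,\ \sum_{i=1}^n s_i\le1\right\}.$$

We prove the following.

- For every $S$, we have $\frac13(H(S)-1)\le R(S)-1\le H(S)-1$ (Theorem 1).
- As $H(S)\to1$, we have $R(S)-1\ge(\frac45-o(1))(H(S)-1)$, uniformly in $S$ (Theorem 2).
- There are sets with $H(S)\to1$ on which an online algorithm removes a fraction $\frac1{12}-o(1)$ of the excess of HARMONIC (Theorem 3).

Theorems 1 and 2 need no assumption on the number of sizes, their arithmetic relations, or the form of the algorithm. For two natural families, including the complement-closed sets of [1], we also determine the first-order term of $R(S)-1$.

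### 1.2 Related Work

For unrestricted sizes, the best deterministic ratio lies between $1.54278$ [3] and $1.57829$ [4], and a recent preprint reports the upper bound $1.57822$ [5]. Our results do not improve these numbers. Lower bounds are also known for the intervals $(0,1/k]$ [6], [7].

For two sizes, Gutin, Jensen, and Yeo [8] proved that ratio $\frac43$ is always achievable. They also found the optimal deterministic ratio when the larger size exceeds $\frac12$. Further pairs were settled in [9], [10]. We know of no earlier result that determines $R(S)-1$ within a constant factor for all $S$.

Several ingredients of our proofs are classical. Presenting items in large batches and constraining the algorithm after each batch is the method of [11], [6], [7]. Chandra [12] extended such bounds to randomized algorithms. We use the configuration linear program of [13]. The rounding in Lemma 3 is of the kind used for dual feasible functions [14]. The pigeonhole exchange in Lemma 6 follows an idea of Eisenbrand and Shmonin [15], adapted here to sums that are only approximately equal.

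## 2. Item Sizes and Online Algorithms

### 2.1 Weights and Patterns

The *class*, *weight*, and *gap* of a size $s$ are

$$k(s)=\lfloor1/s\rfloor,\qquad h(s)=1/k(s),\qquad g(s)=1-k(s)s.$$

We have $s\le h(s)<2s$ and $0\le g(s)<s$. We identify a multiset $J$ of items with its vector of multiplicities. Its total size and total weight are denoted by $\mathrm{size}(J)$ and $h(J)$, and both extend linearly to real vectors. Since $h(s)=s/(1-g(s))$,

$$h(J)\le\frac{\mathrm{size}(J)}{1-g}\quad\text{if all sizes in the multiset $J$ have gap at most } g<1. \tag{1}$$

A *pattern* is a multiset $P$ with $\mathrm{size}(P)\le1$. Its *surplus* is $e(P)=h(P)-1$. Thus $H(S)-1$ is the supremum of the surpluses of patterns over $S$. A pattern with a single size has surplus at most zero.

HARMONIC keeps the classes apart and packs items of class $k$ in groups of $k$. To handle arbitrarily small items, we use the version that sends items of size at most $1/(2+\lfloor\sqrt V\rfloor)$ to separate bins packed by NEXT FIT. Here $V$ is the total size received so far.

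In this version only $O(1+\sqrt V)$ bins are unfinished. The $j$-th finished NEXT FIT bin has free space $O(1/\sqrt j)$. Hence the algorithm uses at most $h(I)+O(1+\sqrt V)$ bins. Since $h(I)\le H(S)\,OPT(I)$, its ratio is at most $H(S)$, and repeating a fixed pattern shows equality. In particular, $R(S)\le H(S)$.

Call $S$ *reduced* if it is finite and its sizes have distinct classes. In any pattern, we may replace each item by the smallest item of its class in that pattern. This preserves feasibility and weight. Hence $H(S)$ is the supremum of $H(S')$ over reduced subsets $S'\subseteq S$. Since $R(S')\le R(S)$, it suffices to prove Theorems 1 and 2 for reduced sets.

### 2.2 Online Algorithms on Batches

Fix a finite set $S$ and an online algorithm whose ratio on $S$ is at most $r$. Throughout the proofs we write

$$r=1+\delta,\qquad H(S)=1+x,$$

so $\delta\ge0$ and $0\le x<1$.

A *batch* is a nonnegative rational vector $J$ indexed by $S$. Define

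$$\mathrm{opt}(J)=\min\Big\{\sum_P\lambda_P\;\Big|\;\sum_P\lambda_PP\ge J,\ \lambda\ge0\Big\},$$

where $P$ ranges over the patterns. This function is monotone, subadditive, and positively homogeneous. It is at most one on a pattern. Packing each size separately gives $\mathrm{opt}(J)\le h(J)$. Rounding a solution gives $OPT(NJ)=N\,\mathrm{opt}(J)+O(1)$ whenever $NJ$ is integral.

For batches $J_1,\dots,J_L$, put $J_{\le i}=J_1+\dots+J_i$. We describe a bin by a tuple $B=(B_1,\dots,B_L)$, where $B_i$ is the multiset it receives in stage $i$. We also write $B$ for the nonempty pattern $B_1+\dots+B_L$. The bin is *opened in stage $i$* if $B_i$ is its first nonempty part.

**Lemma 1.** *For any batches $J_1,\dots,J_L$, one can assign masses $\mu(B)\ge0$ to the bins so that, for every $i$,*

$$\sum_B\mu(B)B_i=J_i\qquad\text{and}\qquad m_i\le r\,\mathrm{opt}(J_{\le i}),$$

*where $m_i$ is the total mass of the bins opened in stages $1,\dots,i$.*

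*Proof.* Present $NJ_1,\dots,NJ_L$ in this order, for $N$ making all these vectors integral. Let $\mu_N(B)$ be the expected number of bins described by $B$, divided by $N$. There are finitely many tuples, and the numbers $\mu_N(B)$ are bounded. Let $\mu$ be the limit along a convergent subsequence.

The equalities hold for each $\mu_N$. The first $i$ stages form an input sequence in their own right, so the ratio of the algorithm gives the inequalities in the limit. □

"Presenting" batches will mean applying Lemma 1 to them. The resulting *gain* is

$$G=\sum_B\mu(B)e(B)=h(J_{\le L})-m_L.$$

It satisfies

$$G\ge h(J_{\le L})-r\,\mathrm{opt}(J_{\le L}). \tag{2}$$

In particular, if the batches add up to a pattern $P$, then

$$G\ge e(P)-\delta. \tag{3}$$

We therefore look for a pattern with large surplus and an order of presentation that keeps the gain small.

Suppose that $J_i$ has a single size. The *deficit* of a bin opened in stage $i$ is $u(B)=1-h(B_i)\ge0$. We let $U_i$ be the sum of $\mu(B)u(B)$ over these bins.

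## 3. Theorems for Estimating the Optimal Ratio

**Theorem 1.** *For every nonempty $S\subseteq(0,1]$,*

$$R(S)-1\le H(S)-1\le3\,(R(S)-1).$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every nonempty $S\subseteq(0,1]$,*

$$H(S)-1\le\tfrac54\,(R(S)-1)+C\,(H(S)-1)^{9/8}.$$

### 3.1 Application to Concrete Sets

For $S=\{\frac25,\frac35\}$, we have $H(S)=\frac32$, while $R(S)\le\frac43$ by [8]. So the constant in Theorem 1 cannot be less than $\frac32$.

Next, let $S=\{\frac6{31},\frac{10}{31},\frac{15}{31}\}$. The weights are $\frac15,\frac13,\frac12$, and every gap is $\frac1{31}$. By (1), taking one item of each size is best, so $H(S)=\frac{31}{30}$. A pattern with only two of the sizes has a weight that is a multiple of $\frac16$, $\frac1{10}$, or $\frac1{15}$, and hence at most one. Results on pairs of sizes thus give no lower bound above one. Theorem 1 gives $1+\frac1{90}\le R(S)\le1+\frac1{30}$.

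No analogue of Theorem 1 holds for FIRST FIT or BEST FIT. For $S=\{\frac13,\frac12\}$ we have $R(S)=1$. Yet when the two sizes alternate, both algorithms fill their bins only to $\frac56$.

### 3.2 Proof of Theorem 1

We begin with four lemmas. The first two show that the algorithm can afford only a small deficit in each stage, and that deficit is needed to gain from larger items.

**Lemma 2.** *If $J_i$ has a single size, then $U_i\le\delta\,\mathrm{opt}(J_{\le i})$.*

*Proof.* Consider the packing at the end of stage $i$, and put $m_0=0$. The items in the bins opened in this stage have total weight $m_i-m_{i-1}-U_i$. Repacking only these items shows that $\mathrm{opt}(J_{\le i})\le m_i-U_i$. Now apply Lemma 1. □

**Lemma 3.** *Let $B=A+Q$ be a pattern, where $A$ consists of $j\ge1$ items of size $a$ and every item of $Q$ has size at least $a$. Then $e(B)\le1-h(A)$.*

*Proof.* Let $k=k(a)$. For an item of size $q$ in $B$, let $n(q)$ be the largest integer with $n(q)/(k+1)<q$. Each $n(q)$ is positive, and their sum over $B$ is less than $k+1$. Hence their sum over $Q$ is at most $k-j$.

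Fix $q$, and write $l=k(q)$ and $n=n(q)$. From

$$\frac1{l+1}<q\le\frac{n+1}{k+1}$$

we get $k\le nl+n+l-1\le2nl$, where the last step uses $(n-1)(l-1)\ge0$. Thus $h(q)\le2n(q)/k$. Summing gives $h(Q)\le2(1-j/k)$, and so $e(B)\le1-j/k$. □

**Lemma 4.**

*(a) A pattern $P$ with $L$ distinct sizes has $e(P)\le L\delta$.*

*(b) Suppose that $a,b\in S$ and $ja\le g(b)$ for an integer $j\ge1$. Then $y=jh(a)$ satisfies $y\le\delta(1+y)$.*

*Proof.* Present $P$ with one batch per size, in increasing order of size. By Lemma 3, the bins opened in stage $i<L$ contribute at most $U_i$ to $G$. Those opened in stage $L$ contribute at most zero. By (3) and Lemma 2,

$$e(P)\le\delta\Big(1+\sum_{i<L}\mathrm{opt}(J_{\le i})\Big).$$

This gives (a). For (b), apply the same inequality to the pattern with $j$ items of size $a$ and $k(b)$ items of size $b$. Here $a<b$, the surplus is $y$, and $\mathrm{opt}(J_1)\le y$. □

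The factor $L$ arises because the algorithm can create a fresh deficit once an earlier one has been filled. To remove this factor, we use the algorithm's own bins as inputs. The next lemma shows that a bin consisting mostly of one size cannot have surplus much above $\delta$.

**Lemma 5.** *Let $B=A+Q$ be a pattern in which $A$ has a single size. Then $e(B)\le\delta+rx\,\mathrm{opt}(Q)$.*

*Proof.* Present $Q$ first and $A$ second. The bins opened in stage 1 have total mass at most $r\,\mathrm{opt}(Q)$, and each has surplus at most $x$. The other bins have surplus at most zero. Apply (3). □

*Proof of Theorem 1.* We may assume that $S$ is reduced, and we must show $x\le3\delta$. Choose a pattern $P$ with $e(P)=x$, and discard from $S$ the sizes that do not occur in $P$. Let $L=|S|$, let $a$ be the smallest size, and let $g$ be the largest gap.

Suppose that $x>3\delta$. By Lemma 4(a), we have $\delta>0$ and $L\ge4$.

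**Case 1: $a>g$.** Remove one item of size $a$ from $P$. The remaining items have size less than $1-g$, so by (1) their weight is less than one. Hence $x<1/k(a)$.

If $k(a)\le L+1$, the other $L-1$ sizes have distinct classes at most $L$. Their weights would then add up to at least $\frac12+\dots+\frac1L>1$, which is impossible. Therefore

$$x<\frac1{L+2}.$$

Since $r<1+x/3$, we also have $rx<1$.

Present $P$ with one batch per size, in increasing order. If $B$ is opened in stage $i$, then $h(B-B_i)=u(B)+e(B)$. Lemma 5, applied to the pattern $B$ with $A=B_i$, gives

$$(1-rx)\,e(B)\le\delta+rx\,u(B).$$

For bins opened in stage $L$, the left side is at most zero, so the last term can be dropped. Sum with masses $\mu(B)$, using $m_L\le r$ and $U_i\le\delta$. We obtain

$$(1-rx)\,G\le r\delta+rx(L-1)\delta.$$

By (3), $G\ge x-\delta>2\delta$. It follows that

$$2<r\,\bigl(1+(L+1)x\bigr)<\Big(1+\frac x3\Big)(2-x)<2,$$

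a contradiction.

**Case 2: $a\le g$.** Apply Lemma 4(b) to a size with gap $g$, taking $j=\lfloor g/a\rfloor$. Then $y\ge ja>g/2$. Also, (1) gives $g\ge x/(1+x)$. Therefore

$$\delta\ge\frac y{1+y}\ge\frac x{2+3x},$$

and our supposition forces $x>\frac13$.

Suppose that the items of some one size in $P$ have total size at least $\frac12$, and let $Q$ be the rest of $P$. Then $2Q$ is a pattern, so $\mathrm{opt}(Q)\le\frac12$. Lemma 5 gives $x\le\delta+(1+\delta)x/2$. Hence $x\le(2+x)\delta\le3\delta$, a contradiction.

Since $S$ is reduced, it follows that $P$ has no item of class 1, at most one of class 2, at most one of class 3, and at most two of class 4.

The quantity $h(s)-\frac65s$ is less than $\frac1{10}$, $\frac1{30}$, and $\frac1{100}$ in classes 2, 3, and 4, respectively. It is negative in all higher classes. Consequently,

$$x<\tfrac15+\tfrac1{10}+\tfrac1{30}+\tfrac2{100}<0.36.$$

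On the other hand, the sum of this quantity over $P$ exceeds $\frac43-\frac65=\frac2{15}$. So $P$ must contain an item $s_2$ of class 2 and an item $s_3$ of class 3, with

$$\tfrac12-\tfrac65s_2>\tfrac2{15}-\tfrac1{30}-\tfrac2{100},\qquad \tfrac13-\tfrac65s_3>\tfrac2{15}-\tfrac1{10}-\tfrac2{100}.$$

These inequalities say that $s_2<\frac7{20}$ and $s_3<\frac4{15}$. Thus $s_3<\frac3{10}<g(s_2)$. Lemma 4(b) with $y=\frac13$ gives $\delta\ge\frac14$, contradicting $3\delta<x<0.36$. □

### 3.3 Proof of Theorem 2

Let $S$ be reduced. We may assume that $\delta<x$, and that $x$ is smaller than a suitable absolute constant. All constants hidden by $O(\cdot)$ in this subsection are absolute. Put

$$\varepsilon=x^{1/8},\qquad\eta=x^{1/7},\qquad\tau=x/\eta,$$

so that $2x<\tau<\eta<\varepsilon$.

A size is *major* in a pattern if its items there have total weight at least $\eta$. A major size $s$ is *fine* if $h(s)\le\tau$, and *coarse* otherwise.

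The proof rests on three observations. Sizes that are not major can be presented first, when they open few bins. Keeping room for coarse items is too expensive. Finally, two fine sizes are enough to attain nearly the maximum surplus, as we now show.

**Lemma 6.** *There is a pattern $P$ with $e(P)\ge x-5\eta x$ that has $O(\log(1/x))$ distinct sizes and at most two fine sizes.*

*Proof.* Among the sizes of weight at most $x^2$, if there are any, keep only one that maximizes $h(s)/s$. In any pattern, we can replace all items of weight at most $x^2$ by as many copies of this size as fit in the space they occupied. This loses weight at most $x^2$.

For a vector $Z$, let $\|Z\|^2=\sum_s(h(s)Z_s)^2$. Among the patterns over the remaining sizes, choose $P$ to maximize

$$\Phi(P)=h(P)+\eta x\,\|P\|^2.$$

Since $\|P\|\le h(P)<2$, we have $e(P)\ge x-x^2-4\eta x\ge x-5\eta x$.

We can write $\Phi(P+Z)=\Phi(P)+\ell(Z)+\eta x\|Z\|^2$, where

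$$\ell(Z)=\sum_s\bigl(1+2\eta x\,h(s)P_s\bigr)h(s)Z_s.$$

For $Z\ge0$ we have $0\le\ell(Z)\le2h(Z)$. Let $Z$ be an integer vector with $|Z_s|\le P_s$ for all $s$. At least one of $P+Z$ and $P-Z$ is a pattern, so maximality gives

$$|\ell(Z)|\ge\eta x\,\|Z\|^2. \tag{4}$$

Suppose that $P$ has $L$ sizes. Choose $L-1$ of them with weights above $x^2$, and take one item of each. The $2^{L-1}$ subsets of these items have $\ell$-values in $[0,4]$. By (4), any two of these values differ by at least $\eta x^5$. Hence $L=O(\log(1/x))$.

Now suppose that $P$ has three fine sizes. For each such size $s$, call $\lceil\tau/h(s)\rceil$ copies a *bundle*. A bundle has weight between $\tau$ and $2\tau$. So $P$ contains $M=\lfloor\eta/(2\tau)\rfloor$ bundles of each of the three sizes.

The $(M+1)^3$ ways to choose up to $M$ bundles of each size have $\ell$-values in $[0,6\eta]$. Two of them have a nonzero difference $Z$ with $|\ell(Z)|\le6\eta/M^3$.

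Let $z\in\{1,\dots,M\}$ be the largest absolute coordinate of $Z$, measured in bundles, and put $t=\lfloor M/z\rfloor$. Then $M/2\le tz\le M$. Thus (4) applies to $tZ$ and gives

$$\eta x\Big(\frac{M\tau}2\Big)^2\le|\ell(tZ)|\le\frac{6\eta}{M^2}.$$

This says $x\tau^2M^4\le24$. But $x\tau^2M^4=\Theta(\eta^6/x)=\Theta(x^{-1/7})$, a contradiction for small $x$. □

*Proof of Theorem 2.* Take $P$ from Lemma 6. Let $Q$ consist of its items whose sizes are not major. Then $h(Q)=O(\eta\log(1/x))=O(\varepsilon)$.

**Step 1: The input.** Let $D$ be a multiset with $h(D)\le\tau$, to be chosen later. Present $J_1=Q+D$. Then present the rest of $P$ with one batch per major size, putting the fine sizes before the coarse ones. Since $\mathrm{opt}(P+D)\le1+h(D)$, inequality (2) gives

$$G\ge e(P)-\delta-\delta h(D)\ge x-\delta-O(\varepsilon x). \tag{5}$$

Call a bin *ordinary* if it is opened after stage 1 and has deficit less than $\tau/2$. The bins opened in stage 1 have mass $m_1\le r\,h(J_1)=O(\varepsilon)$. In each later stage, Lemma 2 gives $U_i\le2x$, so the bins with deficit at least $\tau/2$ have mass at most $4\eta$. There are $O(\log(1/x))$ stages. Hence the bins that are not ordinary contribute at most $O(\varepsilon x)$ to $G$.

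An ordinary bin receives no coarse item after its opening stage. Otherwise its weight would exceed $1+\tau/2>1+x$.

If $P$ has at most one fine size, take $D$ empty. Every ordinary bin then has a single size, so $G\le O(\varepsilon x)$, and (5) proves the theorem. We may therefore assume that there are two fine sizes $a<b$.

**Step 2: The order of the fine sizes.** We show that either the theorem already follows, or the two sizes can be named $c$ and $d$ so that:

- (i) The items of size $c$ in $P$ have total weight $v\le\frac12+x$.
- (ii) Every pattern $B$ over $\{c,d\}$ containing an item of size $c$ has $e(B)\le u_c(B)$, where $u_c(B)$ is one minus the weight of its items of size $c$.

If $P$ has at most $k(a)/2$ items of size $a$, take $c=a$ and use Lemma 3.

Otherwise $2P$ contains $k(a)+1$ items of size $a$, whose total size exceeds one. Removing them from $2P$ leaves a pattern with surplus $2e(P)-h(a)$. This surplus is at most $x$, so

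$$h(a)\ge x-10\eta x.$$

If $a\le g(b)$, then one item of size $a$ and $k(b)$ items of size $b$ form a pattern, so $h(a)\le x$. Lemma 4(b) now gives $h(a)\le\delta+x^2$. Thus $x\le\delta+O(\varepsilon x)$, and the theorem follows.

If $a>g(b)$, take $c=b$. Property (i) holds because the items of size $a$ in $P$ weigh more than $\frac12$. Property (ii) is clear when $B$ has no item of size $a$. If $B$ has such an item, it has fewer than $k(b)$ items of size $b$, so $u_c(B)\ge h(b)\ge h(a)$. Moreover, both gaps are less than $a$. Applying (1) to $B$ with one item of size $a$ removed gives $e(B)<h(a)$. This proves (ii).

**Step 3: The choice of $D$.** Among the patterns over $\{c,d\}$ with $u_c<\tau/2$, choose $F$ with the largest surplus $f$. We have $0\le f\le x$, since $k(c)$ items of size $c$ form one such pattern. Let $D$ consist of the items of size $d$ in $F$. Then $h(D)=u_c(F)+f<\tau$, as required.

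Present size $c$ in stage 2 and size $d$ in stage 3. The purpose of $D$ is to let the optimal packing use $F$ already at the end of stage 2. Indeed, $vF\le J_{\le2}$, and packing the remaining items separately by size gives

$$\mathrm{opt}(J_{\le2})\le v+h(J_{\le2}-vF)=h(J_{\le2})-vf.$$

By Lemma 1,

$$m_2\le(1+\delta)\,h(J_{\le2})-vf.$$

Counting the weight in the algorithm's bins at the end of stage 2 gives

$$h(J_{\le2})\le(1+x)m_1+(m_2-m_1)-U_2.$$

Add these two inequalities, and use $m_1=O(\varepsilon)$ and $h(J_{\le2})=v+O(\varepsilon)$. We obtain

$$U_2\le v(\delta-f)+O(\varepsilon x). \tag{6}$$

**Step 4: The gain.** An ordinary bin opened after stage 2 has a single size, so its surplus is at most zero. An ordinary bin $B$ opened in stage 2 is a pattern over $\{c,d\}$ with $u_c(B)=u(B)<\tau/2$. By (ii) and the choice of $F$,

$$e(B)\le\min\{f,u(B)\}\le\tfrac12\bigl(f+u(B)\bigr).$$

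These bins have total mass at most $m_2\le v+O(\varepsilon)$. By (6) and (i),

$$G\le\tfrac12(vf+U_2)+O(\varepsilon x)\le\tfrac12v\delta+O(\varepsilon x)\le\tfrac14\delta+O(\varepsilon x).$$

Together with (5), this gives $x\le\frac54\delta+O(x^{9/8})$. □

### 3.4 Two Families with an Exact First-Order Term

Following [1], a finite set is *complement-closed* if every pattern over it extends to a pattern of size exactly one.

**Proposition 1.** *Let $S$ be finite, and let $g=\max_{s\in S}g(s)$.*

*(a) If $S$ is complement-closed, then*

$$\frac g{1+g}\le R(S)-1\le H(S)-1\le\frac g{1-g}.$$

*(b) Fix a finite set $T$ of positive integers with greatest common divisor one, and let $S=\{t/K\mid t\in T\}$. As the integer $K$ tends to infinity, both $R(S)$ and $H(S)$ equal $1+g+O(K^{-2})$. The hidden constant depends on $T$.*

*Proof.* Let $b$ have gap $g$. The upper bounds follow from (1), noting that $g=O(1/K)$ in (b).

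For (a), we may assume $g>0$. Start with $k(b)$ items of size $b$, and add items of the smallest size until no more fit. No item of $S$ fits now, so the pattern has size exactly one. Lemma 4(b) applies with $y\ge g$.

For (b), every residue modulo the integer $Kb$ is a sum of boundedly many elements of $T$. So for large $K$ there is a pattern of size exactly one consisting of items of size $b$ and a multiset $Q$ of size $O(1/K)$. Its surplus is at least $g-O(K^{-2})$. Both $x$ and $\mathrm{opt}(Q)$ are $O(1/K)$, and we may assume $r\le2$. Lemma 5 completes the proof. □

## 4. Designing an Online Algorithm That Improves on HARMONIC

Proposition 1 might suggest that the constant $\frac54$ in Theorem 2 can be replaced by one. We show that it cannot.

For $n\ge2$, let $S_n=\{a,b\}$ with $a=4/(12n-5)$. Choose $b>1/(2n)$ so close to $1/(2n)$ that $i$ items of size $a$ and $j$ items of size $b$ form a pattern exactly when $ia+j/(2n)<1$. Then $k(a)=3n-2$ and $k(b)=2n-1$. Put

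$$\gamma=\frac1{6n-3},\qquad v=\frac i{3n-2},\qquad z=2i+3j-(6n-3).$$

A direct calculation shows that $(i,j)$ is a pattern exactly when

$$z<\frac12+\frac{5j}{4n}, \tag{7}$$

and that its surplus is $\gamma(z+v)$.

### 4.1 Algorithm SLOT

Algorithm SLOT keeps one current bin for each size. Successive $a$-bins are *completed* alternately with $3n-2$ and $3n-3$ items of size $a$. A completed bin of the second kind offers a *slot* for one item of size $b$. A $b$-bin is completed with $2n-1$ items of size $b$, and then offers a slot for one item of size $a$. By (7), both kinds of slots can be filled.

An arriving item goes into a vacant slot for its size if there is one. Otherwise it goes into the current bin for its size.

A slot for one size is created only when there is no vacant slot for the other. Hence, at all times, vacant slots exist for at most one size.

### 4.2 Number of Bins Used by Algorithm SLOT

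We first bound the surplus of a pattern. Since $j<2n$, inequality (7) gives $z\le2$. A pair with $z=2$ is a pattern exactly when $j>6n/5$, which implies $v\le\frac25+O(\gamma)$. A pair with $z=1$ is a pattern exactly when $j>2n/5$, which implies $v\le\frac45+O(\gamma)$. So every pattern has surplus at most $\gamma E(v)+O(\gamma^2)$, where

$$E(v)=\min\{2+v,\ 3-\tfrac32v,\ 5-4v\}.$$

The maximum of $E$ is $E(\frac25)=\frac{12}5$. Taking $z=2$ and the least odd $j>6n/5$ shows that

$$H(S_n)=1+\tfrac{12}5\gamma+O(\gamma^2).$$

Now consider an input $I$ with $OPT(I)=N$, and let $vN$ be the total weight of its items of size $a$. Then $0\le v\le1$. Below, $o(1)$ refers to $N\to\infty$. Since $E$ is concave, averaging over the bins of an optimal packing gives

$$h(I)/N\le1+\gamma E(v)+O(\gamma^2).$$

Also $h(I)\ge N-2$, since the two sizes can be packed separately.

Let $N_a$ and $N_b$ count the completed $a$-bins and $b$-bins. Each holds weight $1-O(\gamma)$ of its own size and weight $O(\gamma)$ of the other. Therefore

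$$N_a/N=v+O(\gamma)+o(1),\qquad N_b/N=1-v+O(\gamma)+o(1).$$

Let $W$ be the total surplus of the completed bins, so that $SLOT(I)\le h(I)-W+2$. There are two cases.

- If no slot for $b$ is vacant, every second $a$-bin has surplus $\gamma-O(\gamma^2)$. No completed bin has negative surplus. Hence $W/N\ge\gamma v/2-O(\gamma^2)-o(1)$.
- If no slot for $a$ is vacant, every completed $b$-bin has surplus $h(a)=2\gamma+O(\gamma^2)$. Every second $a$-b in has surplus at least $-h(a)$, and the others have surplus zero. Hence $W/N\ge\gamma(2-3v)-O(\gamma^2)-o(1)$.

The functions $E(v)-v/2$ and $E(v)-(2-3v)$ are linear between the points $v=0,\frac25,\frac45,1$. Their values at these points are $2,\frac{11}5,\frac75,\frac12$ and $0,\frac85,\frac{11}5,2$, respectively. Both functions are therefore at most $\frac{11}5$, and

$$R_{SLOT}(S_n)\le1+\tfrac{11}5\gamma+O(\gamma^2).$$

We have proved the following.

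**Theorem 3.** *The sets $S_n$ satisfy $H(S_n)\to1$ and*

$$\liminf_{n\to\infty}\frac{H(S_n)-1}{R(S_n)-1}\ge\frac{12}{11}.$$

## 5. Concluding Remarks

For any set of item sizes, a knapsack problem determines the excess of an optimal online algorithm within a factor of three. When that excess is small, tailoring an algorithm to the set can remove at most about one fifth of the excess of HARMONIC.

We have not determined the best constants. The one in Theorem 1 lies between $\frac32$ and $3$, and the one in Theorem 2 lies between $\frac{12}{11}$ and $\frac54$. We conjecture that the former is $\frac32$, attained by $\{\frac25,\frac35\}$. Theorem 2 confirms the conjectured inequality for every set with $H(S)$ sufficiently close to one.
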